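# How Many Signs Must the Adversary Flip? Sign-Corrupted Isotonic Regression on a Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial sign-corrupted isotonic (ASCI) regression, a nonnegative monotone signal is observed in Gaussian noise, and an adversary may negate any of the responses. We give the adversary a budget: $k$ flips chosen before it sees the noise, and $\ell$ flips chosen afterwards. We determine the minimax risk up to absolute constants for every $(n,k,\ell)$, with known and with unknown noise level. An adversary that sees the noise starts to slow the classical $n^{-2/3}$ rate at $n^{1/2}$ flips, and reaches the worst possible rate $n^{-1/4}$ at $n^{7/8}$ flips. For an adversary that does not see it, these thresholds are $n^{2/3}/\log n$ and $n/2-n^{7/8}$. Not knowing which of the two adversaries is present is as costly as facing both at once. Consequently, no estimator is optimal against both, and the loss is polynomial in $n$. The upper bounds are attained by TUBEFIT, a three-step procedure that runs in time $O(n\log^2 n)$.

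## 1 Introduction

Isotonic regression estimates a nondecreasing vector $\boldsymbol\mu$ from responses $Y_i=\mu_i+\varepsilon_i$, $i\in[n]$, where the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$. For bounded signals the minimax mean squared error has order $n^{-2/3}$. Shrotriya and Neykov (2022) introduced the following corrupted version.

**Definition 1 (ASCI regression).** The signal satisfies $\eta\le\mu_1\le\dots\le\mu_n$ for a known $\eta>0$. An adversary sees $Y_1,\dots,Y_n$, negates any subset of them, and reports the result $R_1,\dots,R_n$.

Their estimator, ASCIFIT, uses only the magnitudes $|R_i|$. It retains the rate $n^{-2/3}$, with constants that deteriorate as $\eta\downarrow0$. Thus the signs are dispensable when the signal stays away from zero. Near zero they carry most of the information, and it matters how many of them the adversary can touch.

### 1.1 Budgeted ASCI regression

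**Definition 2 (Budgeted ASCI regression).** Let $n\ge2$ and $k,\ell\in\{0,\dots,n\}$. We observe
$$R_i=\xi_i'\,\xi_i\,(\mu_i+\varepsilon_i),\qquad 0\le\mu_1\le\dots\le\mu_n\le1,\qquad \varepsilon_i\overset{\text{iid}}\sim N(0,\sigma^2),\quad 0<\sigma\le1 .$$
The adversary knows $(\boldsymbol\mu,\sigma)$, may randomize, and chooses $\boldsymbol\xi,\boldsymbol\xi'\in\{-1,1\}^n$ as follows.

- The *oblivious* signs $\boldsymbol\xi$ are independent of the noise, and at most $k$ of them equal $-1$.
- The *adaptive* signs $\boldsymbol\xi'$ may depend on everything, and at most $\ell$ of them equal $-1$.

We write $\mathcal P(k,\ell)$ for the set of all such signals, noise levels and strategies.

**Remark 1.** No floor $\eta$ is imposed. The bounds on $\mu_n$ and $\sigma$ are normalizations: by rescaling, other fixed bounds change only the constants.

### 1.2 Special cases of budgeted ASCI regression

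**Example 1 (Oblivious adversary).** Under $\mathcal P(k,0)$ we observe a vector $\boldsymbol\gamma$ in Gaussian noise, where $|\gamma_i|=\mu_i$ and at most $k$ entries are negative. This is a sparse form of the non-convex example of Shrotriya and Neykov.

**Example 2 (Adaptive adversary).** The model $\mathcal P(0,\ell)$ runs from classical isotonic regression at $\ell=0$ to Definition 1, without its floor, at $\ell=n$.

**Example 3 (Adversary of unknown type).** Under $\mathcal P(k,0)\cup\mathcal P(0,\ell)$ only one of these adversaries acts, and the statistician is not told which.

### 1.3 Motivation and focus of our work

With an unlimited budget, seeing the responses is of no use to the adversary, since independent fair coins already erase the signs. A budget makes its knowledge relevant.

> **Core question:** *How many signs must the adversary flip to make isotonic regression harder, and how much does it gain by seeing the responses first?*

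Three difficulties arise.

**Challenge I (Signs must be used, but not trusted).** Every estimator based on magnitudes alone has worst-case risk at least of order $n^{-1/4}$, even when nothing is flipped (Remark 2).

**Challenge II (The flips can be concentrated).** The adversary chooses where to spend its budget, and may corrupt an entire stretch of the sequence.

**Challenge III (The noise level is also attacked).** Flips make signal look like noise. A small error in $\sigma^2$ then causes a much larger error wherever the signal is near zero.

### 1.4 Prior and related work

**Isotonic regression.** The closest work is Shrotriya and Neykov (2022). We take from it the model, and the idea of fitting a sign-invariant transform by the pool adjacent violators algorithm (PAVA) and then correcting for $\sigma$ by moment matching. For uncorrupted data, see Zhang (2002) and Bellec and Tsybakov (2015). Our Lemma 1 uses the min–max formula with a maximal inequality, as Zhang does. Álvarez and Yohai (2012) study robust isotonic M-estimators. We know of no earlier treatment of a sign budget in this model.

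**Gaussian mixtures.** A constant signal with i.i.d. flips is a two-component mixture. Its location can be estimated only at rate $n^{-1/4}$ when the variance is known (Chen, 1995). With unknown common variance, the rate is $n^{-1/6}$ for unequal weights and $n^{-1/8}$ for equal weights (Chen and Chen, 2003; Feller et al., 2019; see also Manole and Ho, 2020). The squares of these rates reappear below at budgets proportional to $n$. Weinberger and Bresler (2021) let a known weight approach $1/2$ when the variance is known. Our Hermite comparison of mixtures follows a standard method; see Wu and Yang (2020).

**Noise estimation.** Using neighbouring observations to remove a trend is classical (Rice, 1984). So is estimating a Gaussian variance through the characteristic function; see Comminges et al. (2021).

**Types of adversary.** Canonne et al. (2023) separate oblivious from adaptive contamination in mean testing. Blanc and Valiant (2024) prove an equivalence up to polynomial factors in the sample size. Their oblivious adversary, unlike ours, may corrupt a point according to its value. Liu and Gao (2019) prove a different impossibility of adaptation, for contaminated density estimation.

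### 1.5 Main contributions

- **A fast estimator with upper bounds.** TUBEFIT estimates $\sigma^2$ and $\boldsymbol\mu$ in nearly linear time (Theorems 1 and 2).
- **Matching lower bounds.** Both rates are optimal for every $(n,k,\ell)$, with no logarithmic gap (Theorem 3).
- **Limits of adaptation.** An unknown type of adversary costs a polynomial factor. An unknown budget costs at most a logarithmic factor, in probability (Section 5).

### 1.6 Organization of the paper

Section 2 describes TUBEFIT. Sections 3 and 4 state the upper and lower bounds, Section 5 works out their consequences, and Section 6 concludes. All proofs are in the appendices.

### 1.7 Notation

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constants, and $\|\cdot\|$ for the Euclidean norm. Let $\mathcal M_p(\alpha)=\{\mathbf w\in\mathbb R^p:0\le w_1\le\dots\le w_p\le\alpha\}$ and $\mathcal M=\mathcal M_n(1)$. Put
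$$m=(n-2k)_+,\qquad L=\ell\vee\sqrt n,\qquad \bar\ell=\ell\wedge n^{7/8}.$$
With the conventions $L/0=\infty$ and $0\log\infty=0$, our three rates are
$$s=\max\Big\{n^{-1/2},\ \ \bar\ell^{\,2/3}n^{-5/6},\ \ \Big(\frac kn\Big)^{1/3}\Big(\frac Lm\Big)^{2/3}\wedge\Big(\frac kn\Big)^{1/2}n^{-1/4}\Big\},\tag{1}$$
$$r^\circ=\frac{n^{1/3}+\sqrt{k\log(en/k)}+(\ell^{2/3}\wedge\sqrt n)}{n},\qquad r=r^\circ+\frac{ks+\bar\ell\sqrt s}{n}.\tag{2}$$
Note that $n^{-1/2}\le s\le n^{-1/4}$.

## 2 TUBEFIT: A three-step estimation procedure for $\boldsymbol\mu$

Let $\omega=\pi/4$, and map the data to the unit circle:
$$U_i=\cos(\omega R_i),\qquad V_i=\sin(\omega R_i).$$
A flip negates $V_i$ and leaves $U_i$ unchanged. Without flips, the means of $U_i$ and $V_i$ are
$$u_i=\sqrt Q\cos(\omega\mu_i),\qquad v_i=\sqrt Q\sin(\omega\mu_i),\qquad Q=e^{-\omega^2\sigma^2}\in[1/2,1].$$
Thus $\mathbf u$ is nonincreasing, $\mathbf v\in\mathcal M$, and $u_i^2+v_i^2=Q$. With $U_{n+1}=0$, define
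$$A_j=\sum_{i\le j}U_iU_{i+1},\quad B=\sum_{i\le n}(2U_i^2-1),\quad F_j=\sum_{i\le j}V_iU_{i+1},\quad G_j=\sum_{i\le j}V_iU_i,$$
and $\widehat D=\big((A_n/n)^2-B/n\big)_+^{1/2}$.

**Step I (Estimate the radius).** If $\sigma$ is known, set $\widehat Q=Q$. Otherwise use the first rule that applies, and clip the result to $[1/2,1]$.

- **(a)** If $s\ge n^{-1/4}/2$ or $\widehat D\ge1/(s\sqrt n)$, set $\widehat Q=A_n/n+\widehat D$.
- **(b)** If $\max_j|F_j|\ge L/s$, set $\widehat Q=G_j/F_j$ at a maximizing $j$.
- **(c)** Otherwise let $p=\lceil m/2\rceil$ and $\alpha=24\min\{n^{-1/4}s^{-1/2},\,L/(ms)\}$, and set
$$\widehat Q=\frac1p\Big(A_p+\max_{\mathbf w\in\mathcal M_p(\alpha)}\sum_{i\le p}(2V_iw_i-w_i^2)\Big).$$

Put $\widehat\sigma^2=-\omega^{-2}\log\widehat Q$.

**Step II (Build a pilot from the magnitudes).** Let $\widehat{\mathbf u}$ be the positive part of the nonincreasing PAVA fit to $\mathbf U$. Set $\check v_i=(\widehat Q-\widehat u_i^2)_+^{1/2}$.

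**Step III (Fit the signed data inside a tube).** For $\tau,\lambda$ in the grid $\mathcal G=\{0\}\cup\{2^{-j}:0\le j\le\log_2n\}$, let
$$\mathcal T(\tau,\lambda)=\{\mathbf w\in\mathcal M:\ |w_i-\check v_i|\le\tau\text{ and }|w_i^2-\check v_i^2|\le\lambda\text{ for all }i\}.$$
Let $(\widehat{\mathbf v},\widehat\tau,\widehat\lambda)$ minimize
$$\|\mathbf V-\mathbf w\|^2+4\ell\tau+4k\lambda\qquad\text{over }\tau,\lambda\in\mathcal G,\ \mathbf w\in\mathcal T(\tau,\lambda).$$
Output $\widehat\mu_i=\omega^{-1}\arg(\widehat u_i+\mathrm i\widehat v_i)$, where $\arg0=0$.

Steps I and II take linear time. Step III consists of $O(\log^2n)$ isotonic regressions with monotone box constraints. The PAVA solves each in linear time, with block means clipped to their feasible intervals (Best et al., 2000).

### 2.1 Intuition for the three TUBEFIT steps

**Intuition for Step I.** Suppose that the signal has typical size $a$ and that $k\le n/4$. Rules (a), (b) and (c) are bounded analogues of matching the fourth, third and second cumulant. Their errors are roughly
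$$\frac1{a^2\sqrt n}\wedge n^{-1/4},\qquad \frac L{ma},\qquad \frac1{\sqrt n}+\frac{ka^2+\ell a}n .$$
The rate $s$ is the best of these three at the worst $a$.

**Intuition for Step II.** The adversary can influence the pilot only through the scalar $\widehat Q$. However, the square root makes the pilot inaccurate near zero.

**Intuition for Step III.** The signs may correct the pilot, but only within a tube. An adaptive flip moves $V_i$ by at most $2$, so its effect is controlled by the width $\tau$. An oblivious flip moves the mean of $V_i$ by only $2v_i$, so its effect is controlled by the width $\lambda$ on the squared scale. The penalty charges each tube for the damage it permits.

## 3 Analysis of TUBEFIT: Upper bounds

We begin with the noise level.

**Theorem 1 (Error of $\widehat\sigma^2$).** Uniformly over $\mathcal P(k,\ell)$, we have $\mathbb E|\widehat Q-Q|\lesssim s$, and hence $\mathbb E|\widehat\sigma^2-\sigma^2|\lesssim s$.

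Rules (a) and (b) are accurate whenever they are selected. If neither is selected, monotonicity forces the first $p$ entries of the signal to be small, and this is what rule (c) needs.

**Theorem 2 (Error of $\widehat{\boldsymbol\mu}$).** Uniformly over $\mathcal P(k,\ell)$,
$$\frac1n\mathbb E\|\widehat{\boldsymbol\mu}-\boldsymbol\mu\|^2\lesssim r.$$
If $\sigma$ is known, the bound improves to $r^\circ$.

The proof shows that, for known $\sigma$, confining the fit to a tube costs about $\tau^{-2}+\lambda^{-1}\log(e+n\lambda^2)$ in total squared error. Balancing this against $\ell\tau+k\lambda$ gives $r^\circ$. An error $s$ in $Q$ widens the tube by $(\sqrt s,s)$, which gives the remaining terms of $r$.

## 4 Lower bounds

The lower bounds hold already on the smaller model of Example 3.

**Theorem 3 (Minimax lower bounds).** For all estimators $\widetilde{\boldsymbol\mu}$ and $\widetilde\sigma^2$,
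$$\sup_{\mathcal P(k,0)\cup\mathcal P(0,\ell)}\frac1n\mathbb E\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\gtrsim r,\qquad \sup_{\mathcal P(k,0)\cup\mathcal P(0,\ell)}\mathbb E|\widetilde\sigma^2-\sigma^2|\gtrsim s.$$
If the first supremum is restricted to $\sigma=1$, it is $\gtrsim r^\circ$.

Hence $\mathcal P(k,\ell)$ and $\mathcal P(k,0)\cup\mathcal P(0,\ell)$ have the same minimax rate $r$.

For $k\le n/4$, the main construction uses a signal with two levels. The adversary spends part of its budget on the upper level, to conceal a change in $\sigma$. It spends the rest on a stretch near zero, where that change causes the largest error in $\boldsymbol\mu$.

**Remark 2.** The risk of a function of $(|R_i|)_{i\le n}$ does not depend on the flips. Theorem 3 with $\ell=n$ therefore shows that every such estimator has worst-case risk $\gtrsim n^{-1/4}$ on $\mathcal P(0,0)$.

## 5 Phase diagrams and adaptation

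**Corollary 1 (One adversary).** For large $n$, the minimax risk for $\boldsymbol\mu$ has the following orders.

| Adaptive budget ($k=0$) | Minimax risk |
|---|---|
| $\ell\le n^{1/2}$ | $n^{-2/3}$ |
| $n^{1/2}\le\ell\le n^{5/8}$ | $\ell^{2/3}/n$ |
| $n^{5/8}\le\ell\le n^{7/8}$ | $\ell^{4/3}/n^{17/12}$ |
| $\ell\ge n^{7/8}$ | $n^{-1/4}$ |

| Oblivious budget ($\ell=0$) | Minimax risk |
|---|---|
| $k\le n^{2/3}/\log n$ | $n^{-2/3}$ |
| $n^{2/3}/\log n\le k\le n^{4/5}(\log n)^{3/5}$ | $\sqrt{k\log n}/n$ |
| $n^{4/5}(\log n)^{3/5}\le k\le n/4$ | $k^{4/3}/n^{5/3}$ |
| $n/4\le k\le n/2-n^{7/8}$ | $n^{1/3}/(n-2k)^{2/3}$ |
| $k\ge n/2-n^{7/8}$ | $n^{-1/4}$ |

No single estimator attains both tables.

**Corollary 2 (Unknown type).** Let $k=\lfloor n/4\rfloor$ and $\ell=\lceil n^{5/8}\rceil$. The minimax rate is $n^{-1/3}$ on $\mathcal P(k,0)$ and $n^{-7/12}$ on $\mathcal P(0,\ell)$. On their union it is $n^{-1/4}$, the same as if every sign had been erased.

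Not knowing the size of the budget is much cheaper.

**Proposition 1 (Unknown budget).** Fix $\delta\in(0,1)$ and one of the two families $\{\mathcal P(k,0)\}_k$, $\{\mathcal P(0,\ell)\}_\ell$. There is a single estimator $\widetilde{\boldsymbol\mu}$ which, on every model in that family, satisfies $n^{-1}\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\lesssim\delta^{-1}r\log n$ with probability at least $1-\delta$.

## 6 Conclusion

We have determined the minimax rate of sign-corrupted isotonic regression for every pair of budgets. Seeing the responses saves the adversary a polynomial factor in flips. Concealing whether it has seen them can make the signs worthless. Two questions remain: the exact price of an unknown budget, and the rates for non-Gaussian noise, where the identities behind Step I fail. We have not optimized the constants in TUBEFIT or studied it numerically.

# Appendix

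## A Mathematical preliminaries

Let $\zeta_1,\zeta_2,\dots$ be independent and centered, each with values in an interval of length $2$. By Hoeffding's lemma, $\exp(\theta\sum_{i\le N}\zeta_i-N\theta^2/2)$ is a supermartingale in $N$. Ville's inequality gives
$$\mathbb P\Big(\exists N:\ \sum_{i\le N}\zeta_i\ge N\theta/2+z\Big)\le e^{-\theta z}\qquad(\theta,z>0).\tag{3}$$

**Lemma 1 (Level crossings).** Let $\mathbf y$ be monotone, and let $\widehat{\mathbf y}$ be the PAVA fit, in the same direction, to $\mathbf y+\boldsymbol\zeta$. For $a<b$, the expected number of indices with $y_i\wedge\widehat y_i\le a$ and $y_i\vee\widehat y_i\ge b$ is at most $4/(b-a)^2$.

*Proof.* By symmetry it suffices to take $\mathbf y$ nondecreasing and to bound the expected number of $i$ with $y_i\le a$, $\widehat y_i\ge b$ by $2/\theta^2$, where $\theta=b-a$. Let $j$ be the last index with $y_j\le a$, and let $i\le j$.

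The min–max formula bounds $\widehat y_i$ by the largest average of $\mathbf y+\boldsymbol\zeta$ over an interval $[i',j]$ with $i'\le i$. So $\widehat y_i\ge b$ implies $\zeta_j+\dots+\zeta_{j-N+1}\ge N\theta$ for some $N\ge j-i+1$. By (3), this has probability at most $e^{-(j-i+1)\theta^2/2}$. The sum over $i\le j$ is at most $2/\theta^2$. ∎

**Lemma 2 (Uniform noise bound).** For fixed $\mathbf y\in\mathcal M$, let
$$\Gamma=\sup_{\mathbf w\in\mathcal M}\Big\{2|\langle\boldsymbol\zeta,\mathbf w-\mathbf y\rangle|-\tfrac14\|\mathbf w-\mathbf y\|^2\Big\}.$$
Then $\mathbb E\Gamma\le17n^{1/3}$.

*Proof.* For $t\in[0,1]$, let $I_t$ be the symmetric difference of $\{i:w_i>t\}$ and $\{i:y_i>t\}$. It is a possibly empty interval adjacent to the deterministic point where $\mathbf y$ crosses $t$. We have
$$|\langle\boldsymbol\zeta,\mathbf w-\mathbf y\rangle|\le\int_0^1\Big|\sum_{i\in I_t}\zeta_i\Big|\,dt,\qquad\|\mathbf w-\mathbf y\|^2=2\int_0^1\sum_{i\in I_t}|y_i-t|\,dt.$$
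Let $h=n^{-1/3}$ and $n_t=\#\{i:|y_i-t|\le h\}$. Then $\sum_{I_t}|y_i-t|\ge h(|I_t|-n_t)$, so
$$\Gamma\le\int_0^1\Big[\frac{hn_t}2+2\max_I\Big(\Big|\sum_{i\in I}\zeta_i\Big|-\frac{h|I|}4\Big)\Big]dt,$$
where $I$ ranges over the intervals adjacent to that point. Apply (3) with $\theta=h/2$, to both directions and both signs. The maximum then has expectation at most $8/h$. Since $\int n_t\,dt\le2hn$, we obtain $\mathbb E\Gamma\le h^2n+16/h$. ∎

## B Proofs of Section 3

We condition on $\boldsymbol\xi$ throughout. Let $V_i^\circ=\sin(\omega\xi_iY_i)$. The pairs $(U_i,V_i^\circ)$ are independent, and $\|\mathbf V-\mathbf V^\circ\|_1\le2\ell$. The Gaussian characteristic function at $\omega$ and $2\omega$ gives
$$\mathbb EU_i=u_i,\quad\mathbb EV_i^\circ=\xi_iv_i,\quad\mathbb E(2U_i^2-1)=2Qu_i^2-Q^2,\quad\mathbb EV_i^\circ U_i=Q\xi_iz_i,$$
where $z_i=u_iv_i=\frac Q2\sin(2\omega\mu_i)$ is nondecreasing in $i$.

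### B.1 Proof of Theorem 1

There is a random variable $W\ge1$ with $\mathbb EW^2\lesssim1$ such that, for all $j$,
$$\Big|A_j-\sum_{i\le j}u_i^2\Big|,\ \ \Big|B-\sum_{i\le n}(2Qu_i^2-Q^2)\Big|\ \le\ W\sqrt n,\tag{4}$$
$$\Big|F_j-\sum_{i\le j}\xi_iz_i\Big|,\ \ \Big|G_j-Q\sum_{i\le j}\xi_iz_i\Big|,\ \ \Big|\sum_{i\le j}(V_i-\xi_iv_i)\Big|\ \le\ W\sqrt n+2\ell.\tag{5}$$
Indeed, replacing $\mathbf V$ by $\mathbf V^\circ$ changes each sum by at most $2\ell$. The summands are then bounded, and those whose indices have equal parity are independent, so Doob's $L^2$ inequality applies to each parity class. Finally, replacing $u_{i+1}$ by $u_i$ in the means costs at most $\sum_i|u_i-u_{i+1}|\le1$, where $u_{n+1}=0$.

We show that $|\widehat Q-Q|\lesssim W^2s$ under each rule. Clipping only reduces this error, and the logarithm is Lipschitz on $[1/2,1]$, so the theorem follows.

**Rule (a).** Let $D=\frac1n\sum v_i^2$ and $x=\frac1n\sum u_i^2=Q-D$. Since $x^2-(2Qx-Q^2)=D^2$, (4) gives
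$$|\widehat D^2-D^2|\le3W/\sqrt n.\tag{6}$$
If $s\ge n^{-1/4}/2$, then $|\widehat D-D|\le\sqrt{3W}n^{-1/4}\lesssim Ws$. If $\widehat D\ge1/(s\sqrt n)$, then $|\widehat D-D|\le3W/(\sqrt n\widehat D)\le3Ws$. Also $|A_n/n-x|\le Ws$.

**Rule (b).** By (5), $|G_j-QF_j|\le6WL$. Hence $|\widehat Q-Q|\le6Ws$.

**Rule (c).** Here $s<n^{-1/4}/2$, so $\bar\ell=\ell$. We first record that $m>0$ and
$$\alpha\le24,\qquad \frac{k\alpha^2}n\lesssim s,\qquad\frac{\sqrt n}m\le2s,\qquad\frac{\alpha\ell}m\lesssim s,\qquad\frac{k\wedge p}p\le\frac{4k}n.\tag{7}$$
The first bound follows from $s\ge n^{-1/2}$. For the second, write the last term in (1) as $s_3\wedge s_4$. Then $k\alpha^2/n=576\min\{s_4^2/s,\ s_3^3/s^2\}\le576s$.

If $k\le n/4$, the other three bounds follow from $m\ge n/2$ and $s^{3/2}\ge\ell n^{-5/4}$. If $k>n/4$, then $s_4>s$, so $s_3\le s$. This gives $m>0$ and $L/m\le2s^{3/2}$, and the three bounds follow again.

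Next we claim that
$$(v_p-\alpha)_+\le16W\sqrt s.\tag{8}$$
Write $\alpha=\alpha_1\wedge\alpha_2$, with $\alpha_1=24n^{-1/4}s^{-1/2}$ and $\alpha_2=24L/(ms)$.

At least $n/2$ of the $v_i$ are at least $v_p$, so $v_p^2\le2D$. Since rule (a) was not selected, (6) gives $v_p^4\le\alpha_1^4+12W/\sqrt n$. Therefore
$$(v_p-\alpha_1)_+\le\frac{3W}{\sqrt n\,\alpha_1^3}\le Wn^{1/4}s^{3/2}\le W\sqrt s .$$
Since rule (b) was not selected, (5) gives $M:=\max_j|\sum_{i\le j}\xi_iz_i|\le3L/s+W\sqrt n$. If $z_p>0$, summation by parts with the nonincreasing weights $1/z_i$ yields
$$\frac m2\le n-p+1-2k\le\sum_{i\ge p}\xi_i\le\frac{2M}{z_p}.$$
As $u_p\ge1/2$, we get $v_p\le2z_p\le8M/m\le\alpha_2+16Ws$. This is trivially true when $z_p=0$, and (8) follows.

Now restrict all vectors to $[p]$. For $\mathbf w\in\mathcal M_p(\alpha)$,
$$2\langle\mathbf V,\mathbf w\rangle-\|\mathbf w\|^2=\|\mathbf v\|^2-\|\mathbf v-\mathbf w\|^2+2\langle\mathbf V-\mathbf v,\mathbf w\rangle .$$
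Summation by parts and (5) give
$$|\langle\mathbf V-\mathbf v,\mathbf w\rangle|\le2\alpha(W\sqrt n+2\ell)+2(k\wedge p)\alpha v_p.$$
Moreover $\min_{\mathbf w}\|\mathbf v-\mathbf w\|^2\le p(v_p-\alpha)_+^2$ and $\alpha v_p\le2\alpha^2+(v_p-\alpha)_+^2$. Using $\|\mathbf u\|^2+\|\mathbf v\|^2=pQ$ together with (4), (7) and (8), we conclude that
$$|\widehat Q-Q|\lesssim\frac{W\sqrt n}m+\frac{\alpha\ell}m+\frac{k\alpha^2}n+(v_p-\alpha)_+^2\lesssim W^2s.\qquad∎$$

### B.2 Two lemmas on the tubes

Let $\widetilde v_i=(Q-\widehat u_i^2)_+^{1/2}$ be the pilot computed with the true $Q$. Put $\Delta_i=|\widetilde v_i-v_i|$ and $\Delta_i'=|\widetilde v_i^2-v_i^2|$.

**Lemma 3 (Large pilot errors).** For $\tau,\lambda>0$,
$$\mathbb E\sum_i\Delta_i^2\mathbf 1\{\Delta_i>\tau\}\lesssim\tau^{-2},\qquad\mathbb E\sum_i\Delta_i^2\mathbf 1\{\Delta_i'>\lambda\}\lesssim\lambda^{-1}\log(e+n\lambda^2).$$

*Proof.* For $0\le a<b$, let $N(a,b)$ count the indices with $v_i\wedge\widetilde v_i\le a$ and $v_i\vee\widetilde v_i\ge b$. It vanishes if $b>\sqrt Q$. Otherwise, at each counted index, $u_i$ and the unclipped PAVA fit lie on opposite sides of the interval $(\sqrt{Q-b^2},\sqrt{Q-a^2})$. This interval has length at least $(b^2-a^2)/2$. Lemma 1 gives
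$$\mathbb EN(a,b)\le16/(b^2-a^2)^2.$$

Allow $\lambda=0$ for the moment, and suppose that $\Delta_i>\tau$ and $\Delta_i'>\lambda$. Take $a$ in the lowest quarter and $b$ in the highest quarter of the interval between $v_i$ and $\widetilde v_i$. These pairs have area $\Delta_i^2/16$, and $N(a,b)$ counts $i$ for each of them. They satisfy $b-a\ge\Delta_i/2$ and $a+b\ge\frac34(v_i+\widetilde v_i)$, so $b-a>\tau/2$ and $b^2-a^2>\lambda/3$. Substituting $x=b-a$ and $y=a+b$, we find
$$\mathbb E\sum_i\Delta_i^2\mathbf 1\{\Delta_i>\tau,\Delta_i'>\lambda\}\le128\int_{\tau/2}^\infty\int_{x\vee\frac\lambda{3x}}^\infty\frac{dy\,dx}{x^2y^2}=128\int_{\tau/2}^\infty\Big(\frac1{x^3}\wedge\frac3{\lambda x}\Big)dx .$$
Taking $\lambda=0$ proves the first claim. For the second, take $\tau=(n\lambda)^{-1/2}$ and split the integral at $\sqrt\lambda$. The indices with $\Delta_i\le\tau$ contribute at most $n\tau^2=1/\lambda$. ∎

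Let $\Gamma$ be as in Lemma 2, with $\mathbf y=\mathbf v$ and $\zeta_i=V_i^\circ-\xi_iv_i$.

**Lemma 4 (Oracle inequality).** For every outcome, all $\tau,\lambda\in\mathcal G$ and all $\mathbf w\in\mathcal T(\tau,\lambda)$,
$$\|\widehat{\mathbf v}-\mathbf v\|^2\le43\|\mathbf w-\mathbf v\|^2+4\Gamma+16(\ell\tau+k\lambda).$$

*Proof.* Put $\mathbf d=\widehat{\mathbf v}-\mathbf w$, $X=\|\widehat{\mathbf v}-\mathbf v\|$ and $Z=\|\mathbf w-\mathbf v\|$. Optimality in Step III gives
$$X^2\le Z^2+2\langle\mathbf V-\mathbf v,\mathbf d\rangle+4\ell(\tau-\widehat\tau)+4k(\lambda-\widehat\lambda).$$
Split $V_i-v_i=\zeta_i+(V_i-V_i^\circ)+(\xi_i-1)v_i$. The noise and the adaptive flips contribute
$$2\langle\boldsymbol\zeta,\mathbf d\rangle\le2\Gamma+\tfrac14(X^2+Z^2),\qquad2\langle\mathbf V-\mathbf V^\circ,\mathbf d\rangle\le4\ell(\tau+\widehat\tau).$$
Since $w_i|d_i|\le|\widehat v_i^2-w_i^2|\le\lambda+\widehat\lambda$, the oblivious flips contribute at most
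$$4\sum_{i:\,\xi_i=-1}v_i|d_i|\le4k(\lambda+\widehat\lambda)+4Z(X+Z)\le4k(\lambda+\widehat\lambda)+\tfrac14X^2+20Z^2.$$
The terms in $\widehat\tau$ and $\widehat\lambda$ cancel. Rearranging proves the claim. ∎

### B.3 Proof of Theorem 2

Let $\epsilon=|\widehat Q-Q|$. Then $|\check v_i^2-\widetilde v_i^2|\le\epsilon$ and $|\check v_i-\widetilde v_i|\le\sqrt\epsilon$.

Set $\tau_0=(\ell\vee1)^{-1/3}$ and $\lambda_0=\sqrt{\log(en/k)/k}$, with $\lambda_0=1$ if $k=0$. Let $w_i$ be the point nearest to $v_i$ in the interval
$$\{x\in[0,1]:|x-\widetilde v_i|\le\tau_0,\ |x^2-\widetilde v_i^2|\le\lambda_0\}.$$
Both endpoints are nondecreasing in $i$, so $\mathbf w\in\mathcal M$. Also $|w_i-v_i|\le\Delta_i$, and $w_i=v_i$ unless $\Delta_i>\tau_0$ or $\Delta_i'>\lambda_0$. Lemma 3 gives
$$\mathbb E\|\mathbf w-\mathbf v\|^2\lesssim1+\ell^{2/3}+\sqrt{k\log(en/k)}.$$
Since $\tau_0,\lambda_0\ge1/n$, we have $\mathbf w\in\mathcal T(\tau,\lambda)$ for some grid values $\tau\le2(\tau_0+\sqrt\epsilon)$ and $\lambda\le2(\lambda_0+\epsilon)$. By Lemmas 2 and 4,
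$$\mathbb E\|\widehat{\mathbf v}-\mathbf v\|^2\lesssim n^{1/3}+\sqrt{k\log(en/k)}+\ell^{2/3}+k\,\mathbb E\epsilon+\ell\sqrt{\mathbb E\epsilon}.\tag{9}$$
We may instead apply Lemma 4 to $\check{\mathbf v}\in\mathcal T(0,0)$. Lemma 3 with $\tau=n^{-1/4}$ gives $\mathbb E\sum\Delta_i^2\lesssim\sqrt n$, so
$$\mathbb E\|\widehat{\mathbf v}-\mathbf v\|^2\lesssim\sqrt n+n\,\mathbb E\epsilon.\tag{10}$$

If $\sigma$ is known, then $\epsilon=0$, and the smaller of (9) and (10) is $\lesssim nr^\circ$. Otherwise $\mathbb E\epsilon\lesssim s$ by Theorem 1. For $\ell\le n^{7/8}$, (9) is $\lesssim nr$, because $\ell^{2/3}\le\ell\sqrt s$ once $\ell\ge n^{3/4}$. For $\ell>n^{7/8}$, (10) is $\lesssim nr$, because $ns=n^{3/4}=\bar\ell\sqrt s$.

The vector $\widehat{\mathbf u}$ lies in $[0,1]^n$ and is the projection of $\mathbf U$ onto the nonnegative nonincreasing cone (Németh and Németh, 2012). Hence $\|\widehat{\mathbf u}-\mathbf u\|^2\le2\langle\mathbf U-\mathbf u,\widehat{\mathbf u}-\mathbf u\rangle$. Lemma 2, with the order reversed, gives $\mathbb E\|\widehat{\mathbf u}-\mathbf u\|^2\lesssim n^{1/3}$.

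Finally, $\omega\widehat\mu_i$ and $\omega\mu_i$ both lie in $[0,\pi/2]$. The distance from $(u_i,v_i)$ to the ray of angle $\omega\widehat\mu_i$ is $\sqrt Q\sin(\omega|\widehat\mu_i-\mu_i|)$, and this ray contains $(\widehat u_i,\widehat v_i)$. Therefore $(\widehat\mu_i-\mu_i)^2\lesssim(\widehat u_i-u_i)^2+(\widehat v_i-v_i)^2$. ∎

## C Proofs of Section 4

### C.1 Mathematical preliminaries

For laws with densities $f$ and $g$, let $H^2=\int(\sqrt f-\sqrt g)^2$. Total variation is at most $H$, and $H^2$ is subadditive over products. Applying a common Markov kernel does not increase $H$. We write $|P|$ for the law of $|X|$ when $X\sim P$.

**Lemma 5 (Adaptive imitation).** Let $P,P'$ have positive densities on $\mathbb R$. There is a randomized rule that sees $X\sim P$, negates it with overall probability at most $2H(P,P')$, and produces a law at Hellinger distance $H(|P|,|P'|)$ from $P'$.

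*Proof.* Let $f,g$ be the densities. Let $q(x),q'(x)$ be the corresponding conditional probabilities of a positive sign given magnitude $x$. Given $|X|=x$, we can change $q(x)$ into $q'(x)$ by flipping with probability $|q(x)-q'(x)|$. The overall flip probability is
$$\int_0^\infty\big|(1-q'(x))f(x)-q'(x)f(-x)\big|\,dx .$$
The expression inside the absolute value is linear in $f$ and vanishes when $f=g$. So the integral is at most $\int|f-g|\le2H(P,P')$. The output has magnitude law $|P|$ and the same conditional sign law as $P'$, which gives the stated distance. ∎

For $0\le b<a\le1$, let $K(a,b,\sigma^2)$ be the law of an $N(a,\sigma^2)$ variable that is negated independently with probability $(a-b)/(2a)$. Its mean is $b$.

**Lemma 6 (Distances).** Suppose that $t=a^2-b^2\le1/2$, and let $P=N(b,1)$. Then:

1. $H(N(a,1-t),P)\lesssim t/a$;
2. $H(|N(a,1-t)|,|P|)\lesssim ta^2$;
3. $H(K(a,b,1-t),P)\lesssim t(a^2+b)$;
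4. $H(K(a,b,1),P)\lesssim t$.

*Proof.* The Gaussian formula for $H$ gives $H(N(a,1-t),N(a,1))\lesssim t$ and $H(N(a,1),P)\le a-b\le t/a$. This proves part 1. It also reduces part 4 to part 3, by the triangle inequality and the kernel property.

For parts 2 and 3, fix $\rho\in\{0,b\}$. For $y\in[0,t]$, let $a_y=\sqrt{b^2+y}$. Let $X_y$ follow the mixture of $N(\pm a_y,1-y)$ that has mean $\rho$, and let $f_y$ be the density of $X_y-\rho$. For $z\in\mathbb C$, put
$$\Psi_y(z)=\mathbb Ee^{z(X_y-\rho)-z^2/2}=e^{-\rho z-yz^2/2}\Big(\cosh(a_yz)+\rho\,\frac{\sinh(a_yz)}{a_y}\Big).$$
Writing $x=a_yz$ and differentiating, we get
$$\partial_y\Psi_y=e^{-\rho z-yz^2/2}\Big\{\frac{z^2}2\Big[\frac{\sinh x}x-\cosh x\Big]+\frac{\rho z^3}2\Big[\frac{x\cosh x-\sinh x}{x^3}-\frac{\sinh x}x\Big]\Big\}.$$
By their power series, the two brackets are at most $|x|^2e^{|x|}$ and $2e^{|x|}$ in modulus. Hence
$$|\Psi_t(z)-\Psi_0(z)|\le t\,(a^2|z|^4+\rho|z|^3)\,e^{2|z|+|z|^2/4}.$$
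Write $\Psi_t-\Psi_0=\sum_jc_jz^j/j!$. Then $c_j$ is the integral of the $j$th Hermite polynomial against $f_t-f_0$. With $\phi$ the standard normal density, Parseval's identity in $L^2(\phi)$ gives
$$\int\frac{(f_t-f_0)^2}\phi=\sum_j\frac{c_j^2}{j!}=\frac1\pi\int_{\mathbb C}|\Psi_t-\Psi_0|^2e^{-|z|^2}\,d^2z\lesssim t^2(a^2+\rho)^2.$$
If $\rho=b$, then $f_0=\phi$. If $\rho=0$, then $f_0=\phi\,e^{-b^2/2}\cosh(b\,\cdot)\ge\phi/2$. In both cases $H^2(f_t,f_0)\le\int(f_t-f_0)^2/f_0\lesssim t^2(a^2+\rho)^2$. The case $\rho=b$ is part 3. The case $\rho=0$ gives part 2 on taking absolute values. ∎

We use Assouad's lemma in the following form (Tsybakov, 2009, Chapter 2). Suppose that hypotheses are indexed by $J$ bits, and that bit $j$ selects one of two signals, at squared distance $d_j^2$, on the $j$th of $J$ disjoint blocks. If changing one bit changes the law of the data by at most $1/2$ in total variation, then every estimator has $\max\mathbb E\|\widetilde{\boldsymbol\mu}-\boldsymbol\mu\|^2\ge\sum_jd_j^2/16$. For $J=1$ this is Le Cam's bound, which also applies to the absolute error in $\sigma^2$.

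### C.2 Proof of Theorem 3

We may assume that $n$ exceeds a large constant. For smaller $n$, two-point bounds without flips suffice. Throughout, $c>0$ is a sufficiently small absolute constant, and constants in $O(\cdot)$ do not depend on it.

Each strategy below proposes flips independently across coordinates. If the proposal exceeds the budget, it flips nothing. An overflow probability of at most $1/10$ changes the law by at most $1/10$ in total variation. By Markov's inequality, this holds when the expected number of proposed flips is $O(c)$ times the budget. It then suffices to show that the untruncated product laws are at Hellinger distance $O(c)$.

**The term $n^{1/3}$.** Take $\sigma=1$ and no flips. Split $[n]$ into $J=\lfloor n^{1/3}\rfloor$ nearly equal consecutive blocks. Let the signal on block $j$ be $(j-c)/J$ or $j/J$. Then $d_j^2\asymp c^2$ and neighbouring laws have $H=O(c)$, so Assouad's lemma applies.

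**The term $\ell^{2/3}\wedge\sqrt n$.** Take $\sigma=1$, $\ell\ge1$ and $\ell'=\ell\wedge n^{3/4}$. Compare the zero signal with the signal equal to $a=c(\ell')^{-1/3}$ on the last $N=\lfloor(\ell')^{4/3}\rfloor$ coordinates and zero elsewhere. Under the zero signal, apply Lemma 5 on these coordinates with target $N(a,1)$.

The expected number of flips is $O(Na)=O(c\ell)$. Lemma 6(4) with $b=0$ bounds the distance between the magnitude laws, and gives $H^2=O(Na^4)=O(c^4)$. The squared separation is $Na^2\asymp c^2(\ell')^{2/3}$.

**The term $\sqrt{k\log(en/k)}$.** We may assume $k\ge\sqrt n$, since otherwise this term is $\lesssim n^{1/3}$. Take $\sigma=1$, and put
$$\Lambda=\log(en/k),\qquad N=\lceil k/\Lambda\rceil,\qquad J=\lfloor(n/k)^{1/4}\rfloor .$$
Then $JN\le n$, $J\le\sqrt N$, $N\Lambda\asymp k$ and $\sum_{j\le J}1/j\asymp\Lambda$.

Divide the last $JN$ coordinates into $J$ consecutive blocks of length $N$, and set the signal to zero elsewhere. Let $a_j^2=j/\sqrt N$ and $b_j^2=(j-c)/\sqrt N$. On block $j$, use either the signal $b_j$ without flips, or the signal $a_j$ with oblivious flips of probability $(a_j-b_j)/(2a_j)\le c/(2j)$.

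All these signals lie in $\mathcal M$, and the expected number of flips is $O(cN\Lambda)=O(ck)$. By Lemma 6(4), neighbouring laws have $H^2=O(c^2)$. Finally $d_j^2=N(a_j-b_j)^2\ge c^2\sqrt N/(4j)$, so $\sum_jd_j^2\gtrsim c^2\sqrt{k\Lambda}$.

These three constructions prove the bound $r^\circ$ with $\sigma=1$.

**The terms $ks+\bar\ell\sqrt s$, and the noise level.** Let $t=cs$. We compare two hypotheses.

- Hypothesis 0 has $\sigma^2=1$ and signal $(b_i)$, and uses only adaptive flips.
- Hypothesis 1 has $\sigma^2=1-t$ and signal $a_i=\sqrt{b_i^2+t}$, and uses only oblivious flips.

Each coordinate receives one of four treatments. Oblivious flips turn its law under hypothesis 1 into $K(a,b,1-t)$. Adaptive flips apply Lemma 5 under hypothesis 0, with the coordinate's final law under hypothesis 1 as the target. Lemmas 5 and 6 give the following bounds per coordinate.

| Treatment | Oblivious flip probability | Adaptive flip probability | Remaining $H$ |
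|---|---|---|---|
| none | $0$ | $0$ | $O(t/a)$ |
| adaptive | $0$ | $O(t/a)$ | $O(ta^2)$ |
| oblivious | $\frac{a-b}{2a}\le\frac t{2a^2}$ | $0$ | $O(t(a^2+b))$ |
| both | $\frac{a-b}{2a}\le\frac t{2a^2}$ | $O(t(a^2+b))$ | $O(ta^2)$ |

We will twice use the following observation. Suppose that a group of coordinates satisfies
$$t(a^2+b)=O(cL/n),\qquad ta^2=O(c/\sqrt n).\tag{11}$$
Give them the treatment "oblivious" if $\ell\le\sqrt n$, and "both" otherwise. They then contribute $O(c^2)$ to $H^2$ and $O(c\ell)$ to the expected number of adaptive flips.

*Case 1: $k\le n/4$.* Let $N_1=\lfloor ck\rfloor$ and $N_2=\lfloor c\bar\ell/\sqrt s\rfloor$. Both are at most $cn$, since $\sqrt s\ge\bar\ell^{1/3}n^{-5/12}\ge\bar\ell/n$. On the first $N_1+N_2$ coordinates take $b=0$ and $a=\sqrt t$. Give $N_1$ of them the treatment "oblivious" and $N_2$ the treatment "adaptive".

The expected numbers of flips there are $O(ck)$ and $O(c\ell)$, and the contribution to $H^2$ is $O(nt^4)=O(c^4)$. The squared separation of the signals is at least
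$$(N_1+N_2)t\ge c^2(ks+\bar\ell\sqrt s)-1.$$
The subtracted constant is absorbed by the bound $n^{1/3}$ proved above.

On the remaining coordinates take a constant $a\in[\sqrt s,1]$ and $b=\sqrt{a^2-t}$, so that both signals lie in $\mathcal M$. The choice depends on which term attains the maximum in (1).

- *First term.* Take $a=1$ and the treatment "none". The contribution to $H^2$ is $O(nt^2)=O(c^2)$.
- *Second term.* Take $a=n^{-1/4}s^{-1/2}$ and the treatment "adaptive". The expected number of flips is $O(nt/a)=O(c\bar\ell)$. The contribution to $H^2$ is $O(nt^2a^4)=O(c^2)$.
- *Third term.* Take $a^2=sn/k$. Since $m\ge n/2$, the two bounds in the minimum give $sa\le2L/n$ and $sa^2\le n^{-1/2}$. Thus $a\le1$ and (11) holds. The expected number of oblivious flips is at most $nt/(2a^2)=ck/2$.

*Case 2: $k>n/4$.* Let $\kappa=m/n+n^{-1/4}\le3/4$. On every coordinate take $a^2=t/(1-\kappa^2)\le3t$ and $b=\kappa a$. Checking the three terms of (1) shows that $ms^{3/2}\le L$. Together with $s\le n^{-1/4}$, this gives
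$$t(a^2+b)\le3t^2+2\kappa t^{3/2}=O(cL/n),\qquad ta^2\le3t^2=O(c/\sqrt n),$$
so (11) holds.

The number of proposed oblivious flips is $\mathrm{Bin}(n,(1-\kappa)/2)$. Its mean is at most $k-n^{3/4}/2$, so by Chebyshev's inequality it exceeds $k$ with probability at most $n^{-1/2}\le1/10$. The squared separation is
$$n(a-b)^2=nt\,\frac{1-\kappa}{1+\kappa}\ge\frac{cns}7\ge\frac c{14}\,(ks+\bar\ell\sqrt s).$$

In both cases, the two hypotheses lie in $\mathcal P(0,\ell)$ and $\mathcal P(k,0)$ respectively, and their laws are within $1/2$ in total variation. Their variances differ by $cs$. Le Cam's bound completes the proof. ∎

## D Proofs of Section 5

### D.1 Proof of Corollaries 1 and 2

By Theorems 2 and 3, it suffices to evaluate (2).

If $k=0$, then $s=n^{-1/2}\vee\bar\ell^{2/3}n^{-5/6}$, and
$$nr\asymp n^{1/3}+(\ell^{2/3}\wedge\sqrt n)+\bar\ell^{4/3}n^{-5/12}.$$
If $\ell=0$ and $k\le n/4$, then $s\asymp n^{-1/2}\vee k^{1/3}n^{-2/3}$, and
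$$nr\asymp n^{1/3}+\sqrt{k\log(en/k)}+k^{4/3}n^{-2/3}.$$
If $\ell=0$ and $k>n/4$, then $r\asymp s\asymp(n/m^2)^{1/3}\wedge n^{-1/4}$. Comparing terms gives the two tables.

For the pair $(k,\ell)$ in Corollary 2, we have $k\asymp n$ and $(L/m)^{2/3}\asymp n^{-1/4}$. Hence $r\asymp s\asymp n^{-1/4}$. ∎

### D.2 Proof of Proposition 1

We use the method of Lepski (1990); see Jain et al. (2022) for a similar argument with an unknown corruption level.

Choose $J\lesssim\log n$ such that every rate in the family is at most $2^Jn^{-2/3}$. For $0\le j\le J$, let $\widehat{\boldsymbol\mu}^{(j)}$ be TUBEFIT run with the largest budget whose rate is at most $2^jn^{-2/3}$. Such a budget exists, because budget zero has rate $n^{-2/3}$. Put $\rho_j^2=C\delta^{-1}(J+1)2^jn^{1/3}$, where $C$ is the constant in Theorem 2.

Output $\widehat{\boldsymbol\mu}^{(\hat j)}$, where $\hat j$ is the smallest $j$ such that $\|\widehat{\boldsymbol\mu}^{(j)}-\widehat{\boldsymbol\mu}^{(j')}\|\le2\rho_{j'}$ for all $j'\ge j$.

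Let $j^*$ be the smallest $j$ for which the true budget has $r\le2^jn^{-2/3}$. The family is nested, so Theorem 2 applies to every $j\ge j^*$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\|\widehat{\boldsymbol\mu}^{(j)}-\boldsymbol\mu\|\le\rho_j$ for all these $j$. On this event $\hat j\le j^*$, and
$$\|\widehat{\boldsymbol\mu}^{(\hat j)}-\boldsymbol\mu\|^2\le9\rho_{j^*}^2\lesssim\delta^{-1}nr\log n.\qquad∎$$
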